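\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\Mx}{M_{\max}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}

\begin{document}

\title{On Sharp Thresholds for Posterior Consistency of the Number of Components in Stochastic Differential Equations with Normal Mixture Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maitra and Bhattacharya (2016) modeled the random effects in a system of stochastic differential equations ($SDE$s) by a normal mixture with an unknown number $M$ of components. They recommended reading $M$ from its posterior distribution. We show that this can fail completely when the true distribution is itself a finite normal mixture, and we find sharp thresholds for the failure.

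We consider $n$ independent and identically distributed paths on a fixed interval and a scalar random effect. We assume a moment condition on the observed information, Dirichlet weights, and $M\le\Mx<\infty$. Let the true parameters converge to those of a mixture with $M_0<\Mx$ distinct components, not all degenerate, and let $\omega_n\ge0$ be the smallest true standard deviation. Under the normal-inverse-gamma prior, the posterior concentrates on $M_0$ if $\omega_n(n\log n)^{1/8}\to\infty$. If $\omega_n(n\log n)^{1/8}\to0$, it concentrates on $\Mx$, however large $\Mx$ is.

Next let means and variances be independent a priori, with positive continuous densities. Suppose that $\Mx\ge3$ and that $\kappa=\lim_{t\downarrow0}\log\{\nu(2t)/\nu(t)\}/\log(1/t)$ exists, where $\nu$ is the prior distribution function of a variance. Then the posterior of $M$ is consistent at every normal mixture with at most $\Mx$ components, zero variances allowed, if and only if $\kappa=0$. Thus half-Cauchy and gamma priors succeed, while all log-normal and inverse-gamma priors fail.

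Finally, take Ornstein--Uhlenbeck paths from a single normal population with random intercept and common rate. We prove that a bivariate normal-inverse-Wishart analysis gives $M=1$ posterior probability at most $\exp(-cn^{1/3})$, with probability tending to one.
\\[2mm]
{\it {\bf Keywords:} Bayes factor; Finite mixture of normals; Heat equation; Number of components; Posterior consistency; Random effects; Stochastic differential equations.}
\end{abstract}

\section{Introduction}

When one kind of trajectory is recorded for many individuals, the differences between them can be described by a random coefficient in the drift of an $SDE$. Delattre et al.\ (2013, 2016) and Maitra and Bhattacharya (2016) study systems of the form
\begin{equation}
dX_i(t)=\{b_0(X_i(t))+\phi_ib(X_i(t))\}\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\quad i=1,\ldots,n.
\label{sde}
\end{equation}
The functions $b_0,b,\sigma$ are known and each path is observed on $[0,T]$. The $\phi_i$ are independent and identically distributed ($iid$) with law $G$, and are independent of the independent Brownian motions $W_i$. For a generic path put
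\[
U=\int_0^T\frac{b(X(t))}{\sigma^2(X(t))}\{dX(t)-b_0(X(t))\,dt\},\qquad V=\int_0^T\frac{b^2(X(t))}{\sigma^2(X(t))}\,dt .
\]
We assume the following.
\begin{itemize}
\item[(H1)] For each $\varphi\in\R$, equation (\ref{sde}) with $\phi_i=\varphi$ determines a unique law $Q_\varphi$. Moreover $0<V<\infty$ almost surely, and $dQ_\varphi/dQ_0=L_\varphi:=\exp(\varphi U-\varphi^2V/2)$.
\item[(H2)] For each $r\ge1$ there is $C_r$ such that $\int V^r\,dQ_\varphi\le C_re^{C_r|\varphi|}$ for all $\varphi$.
\end{itemize}
By Girsanov's theorem and Gronwall's inequality, both hold if $b_0,b,\sigma$ are Lipschitz, $\sigma>0$, $b/\sigma$ has polynomial growth and $b(x_0)\ne0$. If $b/\sigma$ is constant, then $U/V$ is the random effect plus Gaussian noise. Hence the balanced one-way random effects model with known error variance is included.

Delattre et al.\ (2016) take $G$ to be a mixture of $M$ normal laws, interpret the components as sub-populations, and select $M$ by the Bayes Information Criterion. Maitra and Bhattacharya (2016) recommend placing a prior on $M$ instead. Their computations use the uniform prior on $\{1,\ldots,30\}$, logistic-normal weights and conjugate priors for the components. Their theorem on unknown $M$ concerns the posterior of the parameters given $M$, on a compact set of positive variances. It does not describe the posterior of $M$ itself, which is what a cluster analysis reports. That posterior is the subject of this article.

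\subsection{Need for allowing small variances within the components}

In an ordinary normal mixture, a component of variance zero is degenerate at the level of the data. In a mixture of random effects it is not. It describes a sub-population whose members share one drift, such as subjects who do not respond to a treatment. Similarly, a singular covariance matrix only says that some coefficient is a fixed effect. A method for counting sub-populations should work at and near such values.

Existing positive results do not settle this question. Nobile (1994) and Miller (2023) prove consistency of the posterior of $M$ at almost every parameter. Chambaz and Rousseau (2008) and Guha et al.\ (2021) treat fixed parameters under regularity conditions on the model and the prior.

The known negative results have other causes. Miller and Harrison (2014) treat priors with infinitely many components. The closest work is Cai et al.\ (2021), who show that the posterior of $M$ diverges under misspecification, and who also treat bounded $M$. Their proof finds a neighborhood of the truth containing no mixture with $M$ components. In our setting there is no such neighborhood once $M\ge M_0$.

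Inverse-gamma priors are known to distort inference on small variances (Gelman, 2006). Priors that vanish exponentially at a point are known to give root-exponential Bayes factors (Johnson and Rossell, 2010). We show that this local feature of a prior can decide the number of components. All limits below are in probability.

\begin{enumerate}
\item[(a)] Take the conjugate prior, Dirichlet weights and $M_0<\Mx<\infty$. Let the true parameters converge to those of a mixture with $M_0$ distinct components, at least one of positive variance. The posterior concentrates on $M_0$ if the smallest true standard deviation is of larger order than $(n\log n)^{-1/8}$. It concentrates on $\Mx$ if that standard deviation is of smaller order (Theorems \ref{conj} and \ref{cons}). With the prior of Maitra and Bhattacharya, one point mass and one normal component lead to the answer $M=30$.
\item[(b)] Take Dirichlet weights, $3\le\Mx<\infty$, and independent priors for means and variances as in (P2) below. Consistency at every mixture with at most $\Mx$ components holds exactly when the index $\kappa$ in (\ref{kappa}) is zero (Theorem \ref{iff}). The log-normal prior is the critical case, and it fails for every choice of hyperparameters.
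\item[(c)] With bivariate effects and the conjugate prior, failure occurs even for a single normal population of Ornstein--Uhlenbeck processes with a common rate (Theorem \ref{ou}).
\end{enumerate}
The failure region in (a) is much wider than the scale $n^{-1/4}$ at which the data distinguish a standard deviation from zero.

The mechanism behind (a) is as follows. The prior pushes the small variance upwards, which leaves a misfit. The gain from a new component $N(\mu,s)$ is measured by a gradient function, as in Lindsay (1983). This function solves the heat equation in $(\mu,s)$. Its value at a true component of positive variance is therefore an average of its initial values, and cannot be extremal. Moving weight from that component to a suitable new one always helps, however many components have already been added.

Section \ref{sec:lik} describes the likelihood and the priors. Section \ref{sec:local} studies the likelihood near the truth, and Section \ref{sec:marg} bounds marginal likelihoods. Sections \ref{sec:incons} and \ref{sec:cons} prove inconsistency and consistency, and Section \ref{sec:iff} completes the necessary and sufficient condition. Section \ref{sec:ou} treats bivariate effects, and Section \ref{sec:end} concludes.

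We write ``$\toP$'' for convergence in probability and ``whp'' for ``with probability tending to one''. Positive constants $c,C$ may change from line to line. They may depend on $M$, but never on $n$.

\section{Likelihood, true distribution and priors}
\label{sec:lik}

For $z=(\mu,s)\in\cZ=\R\times[0,\infty)$, let $N_z$ be the normal law with mean $\mu$ and variance $s$, and put
\[
f_z=\int L_\varphi\,dN_z(\varphi)=(1+sV)^{-1/2}\exp\left\{\frac{sU^2+2\mu U-\mu^2V}{2(1+sV)}\right\}.
\]
``Pointwise'' means at each value of $(U,V)$ with $V>0$. We have $\partial_sf_z=\frac12\partial_\mu^2f_z$, and $f_z\to0$ pointwise as $|z|\to\infty$.

Let $\cG_M$ be the set of mixtures $G=\sum_{k=1}^Ma_kN_{z_k}$, each taken with its list of parameters. Under $G$ a path has law $P_G$, with $Q_0$-density $\lambda_G=\sum_ka_kf_{z_k}$. Integrals with no stated measure are with respect to $Q_0$, and $Pg=\int g\,dP$.

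Put $Y=1+|U|+V$. By the Burkholder--Davis--Gundy inequality, (H2) also holds for $Y$. So each $P_GY^r$ is bounded when the components of $G$ stay in a bounded set. If the weights also stay away from zero, direct differentiation gives
\begin{equation}
|\partial\log\lambda_G|\le CY^r
\label{poly}
\end{equation}
for any partial derivative $\partial$ in the parameters, where $r$ depends only on its order.

The true distribution may depend on $n$.
\begin{itemize}
\item[(H3)] The data come from $G_n^*=\sum_{j=1}^{M_0}a_{nj}N_{z_{nj}}$, with $z_{nj}=(\mu_{nj},s_{nj})$. Here $a_{nj}\to a_{0j}>0$ and $z_{nj}\to z_{0j}=(\mu_{0j},s_{0j})$, and the $z_{0j}$ are distinct points of $\cZ$.
\end{itemize}
Write $G_0$ for the limit, and put
\[
\lambda_0=\lambda_{G_0},\quad\lambda^*=\lambda_{G_n^*},\quad P^*=P_{G_n^*},\quad\cJ=\{j:s_{0j}=0\},\quad\omega_n^2=\min_js_{nj}.
\]
We call the truth \emph{fixed} if $G_n^*=G_0$ for all $n$.

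The prior of $M$ gives positive mass $\pi(M)$ to every positive integer $M\le\Mx$, where $M_0\le\Mx\le\infty$. Given $M$, the prior $\Pi_M$ makes the weights independent of the components. The weights are either Dirichlet$(\alpha,\ldots,\alpha)$ with fixed $\alpha>0$, or logistic-normal, meaning that $a_k\propto e^{\xi_k}$ with $iid$ normal $\xi_k$. The components are $iid$ with a law $H$ of one of two types.
\begin{itemize}
\item[(P1)] (Conjugate.) $H$ is normal-inverse-gamma. Its density is $p(\mu,s)\propto s^{-\upsilon}e^{-B(\mu)/s}$, where $\upsilon>3/2$ and $B$ is a quadratic polynomial with minimum $B_0>0$.
\item[(P2)] (Independent.) The mean and variance are independent, with positive continuous densities on $\R$ and $(0,\infty)$. With $\nu(t)=H(s\le t)$, the following limit exists in $[0,\infty]$:
\begin{equation}
\kappa=\lim_{t\downarrow0}\frac{\log\{\nu(2t)/\nu(t)\}}{\log(1/t)}.
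\label{kappa}
\end{equation}
\end{itemize}
A gamma prior on $s$, or a half-normal or half-Cauchy prior on $\sqrt s$, has $\kappa=0$. If $\log s$ is normal with variance $\tau^2$, then $\kappa=(\log2)/\tau^2$. An inverse-gamma prior has $\kappa=\infty$.

The posterior of $M$ is $\pi_n(M)\propto\pi(M)m_n(M)$, where
\[
m_n(M)=\int R_n(G)\,d\Pi_M(G),\qquad R_n(G)=\prod_{i=1}^n\frac{\lambda_G}{\lambda^*}(X_i).
\]
We measure distance from the truth by $\Delta=\Delta(G)$, where $\Delta^2=\int(\lambda_G-\lambda^*)^2/(\lambda_G+\lambda^*)$. It satisfies
\begin{equation}
\|\lambda_G-\lambda^*\|_1\le\sqrt2\,\Delta,\qquad\|\sqrt{\lambda_G}-\sqrt{\lambda^*}\|_2\le\Delta .
\label{dist}
\end{equation}
Conditions (H1)--(H3) are in force until the end of Section \ref{sec:iff}.

\section{Local behavior of the likelihood}
\label{sec:local}

\subsection{Linear independence and a finite expansion}

Let $\cE$ be the linear span of the functions $\partial_\mu^rf_z$, for $r\ge0$ and $z\in\cZ$.

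\begin{lemma}\label{indep}
These functions are linearly independent in $L^1(Q_0)$.
\end{lemma}

\begin{proof}
Suppose that a finite combination $F(U,V)$ vanishes almost surely. Let $U_t,V_t$ be the statistics computed on $[0,t]$. By (H1), $L_\varphi(U_t,V_t)$ is a $Q_0$-martingale. By (H2), $\|\partial^r_\varphi L_\varphi\|_1\le Ce^{C|\varphi|}$ for each $r$. We may therefore differentiate the martingale identity in $\varphi$ and integrate it against normal laws. So $F(U_t,V_t)$ is a continuous martingale, and it vanishes identically.

Write $U_t=\widetilde W(V_t)$ for a Brownian motion $\widetilde W$. Then $F(\widetilde W(v),v)=0$ for $0\le v\le V$. Taking quadratic variation shows that $\partial_uF(\widetilde W(v),v)=0$ on this interval, and induction gives the same for every $\partial_u^rF$. Hence all derivatives at zero of the entire function
\[
F(u,0)=\sum_lp_l(u)\exp(\mu_lu+s_lu^2/2)
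\]
vanish. Here the $(\mu_l,s_l)$ are distinct, and the polynomials $p_l$ carry the coefficients of $F$. Comparing growth as $u\to\infty$ gives $p_l=0$ for all $l$.
\end{proof}

Define the heat polynomials by $\exp(xu+yu^2/2)=\sum_rh_r(x,y)u^r$. Thus $h_0=1$, $h_1=x$, $2h_2=x^2+y$ and $6h_3=x^3+3xy$. They govern overfitted normal mixtures (Ho and Nguyen, 2016). The use of Hilbert's basis theorem below follows Belkin and Sinha (2010).

\begin{lemma}\label{expand}
For each $N$ there is $R\ge3$ with the following property. Let $z_1,\ldots,z_N\to z$ in $\cZ$, let $|c_k|\le1$, and put $e_r=\sum_{k}c_kh_r(z_k-z)$. Then, pointwise and uniformly in the $c_k$,
\[
\sum_{k=1}^Nc_kf_{z_k}=\sum_{r=0}^Re_r\,\partial_\mu^rf_z+o\Big(\max_{r\le R}|e_r|\Big).
\]
\end{lemma}

\begin{proof}
Regard the $e_r$ as polynomials in the $c_k$ and $(x_k,y_k)=z_k-z$. Choose $R\ge3$ so that $e_0,\ldots,e_R$ generate the ideal $I$ generated by all the $e_r$. Let $\mathfrak n$ be the ideal generated by the $x_k$ and $y_k$. Give $c_k,x_k,y_k$ the weights $0,1,2$. Then $e_r$ is homogeneous of weight $r$, so $e_r\in\mathfrak nI$ for $r>R$.

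Fix $(U,V)$. The left side of the display is analytic near the origin. By the heat equation its Taylor series is $\sum_re_r\partial_\mu^rf_z$. The remainder after the term $r=R$ thus lies in $\mathfrak nI+\mathfrak m^q$ for every $q$, where $\mathfrak m$ is the maximal ideal of the ring of convergent power series. This ring is Noetherian and local, so Krull's intersection theorem puts the remainder in $\mathfrak nI$. This proves the estimate for small $c_k$, and linearity in the $c_k$ extends it.
\end{proof}

\subsection{Local moments}

Fix compact, pairwise disjoint neighborhoods $O_j$ of $z_{0j}$ in $\cZ$, with $O_j\subset\{s>0\}$ for $j\notin\cJ$. For $G\in\cG_M$, let $a_\infty$ be the total weight of the components outside $\bigcup_jO_j$. Put
\[
d_{jr}=\sum_{k:\,z_k\in O_j}a_kh_r(z_k-z_{nj})-a_{nj}1_{\{r=0\}},\qquad S=\max_j\frac{4|d_{j2}|}{a_{0j}}.
\]

\begin{lemma}\label{local}
Fix $M$.
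\begin{enumerate}
\item[(i)] For all large $n$ and all $G\in\cG_M$, we have $a_\infty+\max_{j,\,r\le3}|d_{jr}|\le C\Delta$.
\item[(ii)] Let $G_n\in\cG_M$ and $0<\Delta_n=\Delta(G_n)\to0$ along a sequence of values of $n$. Along a subsequence, $(\lambda_{G_n}-\lambda^*)/\Delta_n$ converges pointwise to some $F\in\cE$, and each $z_{0j}$ is the limit of a component of $G_n$ whose weight stays away from zero. If $F$ is a multiple of $\lambda_0$, then $S=o(\Delta_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any sequence $G_n\in\cG_M$. Pass to a subsequence along which each component either converges or tends to infinity. Let $\zeta_j=z_{0j}$ for $j\le M_0$, and let $\zeta_l$, $l>M_0$, be the other finite limits.

Apply Lemma \ref{expand}, with $N=M+M_0$, to the signed components of $G_n-G_n^*$ that converge to $\zeta_l$. Call the resulting moments $e_{lr}$. Let $e_\infty$ be the weight tending to infinity, and let $\eta_n=e_\infty+\max_{l,\,r\le R}|e_{lr}|$. Then, pointwise,
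\begin{equation}
\lambda_{G_n}-\lambda^*=\sum_l\sum_{r\le R}e_{lr}\,\partial_\mu^rf_{\zeta_l}+o(\eta_n).
\label{cluster}
\end{equation}

We claim that $\eta_n=O(\Delta_n)$. Otherwise, along a subsequence, $\Delta_n/\eta_n\to0$ and each $e_{lr}/\eta_n$ converges. By (\ref{dist}), Fatou's lemma and Lemma \ref{indep}, all these limits are zero. But $e_\infty=-\sum_le_{l0}$, so $\eta_n=o(\eta_n)$, which is absurd.

The components not converging to any $z_{0j}$ have total weight $e_\infty+\sum_{l>M_0}e_{l0}=O(\eta_n)$. Changing the center from $z_{0j}$ to $z_{nj}$ multiplies the generating function of the $e_{jr}$ by $\exp\{o(1)u+o(1)u^2\}$. Hence, for $r\le3$,
\begin{equation}
d_{jr}=e_{jr}+o(\eta_n)+O\Big(\sum_{l>M_0}e_{l0}\Big).
\label{recenter}
\end{equation}
So every sequence has a subsequence along which the left side of (i) is $O(\Delta_n)$. This proves (i).

For (ii), pass to a subsequence along which the weights and all $e_{lr}/\Delta_n$ converge, and use (\ref{cluster}). The statement on weights follows from $e_{j0}\to0$. If $F$ is a multiple of $\lambda_0$, Lemma \ref{indep} gives $e_{lr}=o(\Delta_n)$ unless $r=0$ and $l\le M_0$. Now (\ref{recenter}) gives $S=o(\Delta_n)$.
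\end{proof}

In particular $S\le C\Delta$. Also, there is $\delta_0>0$ such that, for large $n$, the bound $\Delta\le\delta_0$ forces each $O_j$ to carry weight at least $a_{0j}/2$. By the form of $h_2$, each $O_j$ then contains a component with
\begin{equation}
(\mu_k-\mu_{nj})^2+s_k\le s_{nj}+S .
\label{narrow}
\end{equation}

\subsection{Existence of a profitable new component}

The next lemma is the main step.

\begin{lemma}\label{birth}
Suppose that $s_{01}>0$, and fix $M$ and $K$. There is $c>0$ with the following property. If $n\ge1/c$ and $G\in\cG_M$ satisfies $0<\Delta\le\min(c,KS)$, then there is $k$ with $a_k\ge c$ such that the functions $g_z=(f_z-f_{z_k})/\lambda_G$ satisfy
\[
H\{z:\ \sup|g_z|\le1/c,\ \ P^*g_z\ge c\Delta\}\ge c .
\]
\end{lemma}

\begin{proof}
It suffices to take a sequence $G_n$ with $0<\Delta_n\le KS$ and $\Delta_n\to0$, and to find a fixed $c$ for which the conclusion holds along a subsequence. Take the subsequence and the limit $F$ of Lemma \ref{local}(ii). Then $F$ is not a multiple of $\lambda_0$. Choose $k$ with $z_k\to z_{01}$ and $a_k$ bounded away from zero.

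Let $\cH$ be the Hilbert space with inner product $\langle F_1,F_2\rangle=\int F_1F_2/\lambda_0$. By (\ref{dist}), the functions $\chi_n=(\sqrt{\lambda_{G_n}}-\sqrt{\lambda^*})/\Delta_n$ are bounded in $L^2(Q_0)$. They converge pointwise to $F/(2\sqrt{\lambda_0})$. Hence $F\in\cH$, and the convergence also holds weakly.

Let $z$ lie in a compact subset of $\{0<s<s_{01}\}$. For large $n$ the density of $N_z$ is at most a constant times that of $N_{z_k}$. So $g_z$ is uniformly bounded, and it converges pointwise to $(f_z-f_{z_{01}})/\lambda_0$. By Scheff\'e's lemma, $\sqrt{\lambda_{G_n}}$ and $\sqrt{\lambda^*}$ converge to $\sqrt{\lambda_0}$ in $L^2$. Since $P_{G_n}g_z=0$,
\begin{equation}
\frac{P^*g_z}{\Delta_n}=-\int g_z\big(\sqrt{\lambda_{G_n}}+\sqrt{\lambda^*}\big)\chi_n\longrightarrow\langle F,f_{z_{01}}\rangle-\langle F,f_z\rangle .
\label{gain}
\end{equation}
We must show that this limit is positive on an open set of $z$.

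Because $s_{01}>0$, we have, locally uniformly in $\varphi$,
\[
\lambda_0\ge c\int_{-1}^1L_{\varphi+y}\,dy\ge cL_\varphi\int_{-1}^1e^{-y^2V/2}\,dy\ge cL_\varphi Y^{-1/2}.
\]
Also $|\partial_\varphi^rL_\varphi|\le CY^rL_\varphi$. By (H2), every derivative of $\varphi\mapsto L_\varphi$ is locally bounded in $\cH$, so this map is smooth into $\cH$. Put $D(\varphi)=\langle F,L_\varphi\rangle$. By Fubini's theorem, the limit in (\ref{gain}) is $\int D\,dN_{z_{01}}-\int D\,dN_z$.

\emph{The function $D$ is not constant.} Suppose it is. After subtracting a multiple of $\lambda_0$ from $F$, we have $D\equiv0$ and $0\ne F\in\cE\cap\cH$. Write
\[
F=F_0+\int L_\varphi\,\psi(\varphi)\,d\varphi .
\]
Here $F_0$ is a finite combination of derivatives $\partial_\varphi^rL_\varphi$, and $\psi$ is a finite sum of polynomials times normal densities. Differentiating $D\equiv0$ gives $\langle F,F_0\rangle=0$.

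For large $A\ge1$, the function $\psi$ has constant sign on $(A,\infty)$ and on $(-\infty,-A)$. Put $F_\pm=\int_{\pm\varphi>A}L_\varphi|\psi|\,d\varphi$. The corresponding integral over $[-A,A]$ is at most $C\lambda_0$. So one of $F_++F_-$ and $F_+-F_-$ lies in $\cH$.

If $U\ge0$, then $L_\varphi$ increases on $(-\infty,0]$, which gives $F_-\le C\int_{-1}^0L_\varphi\,d\varphi\le C\lambda_0$. Similarly $F_+\le C\lambda_0$ if $U\le0$. Thus $\min(F_+,F_-)\in\cH$, and so both $F_+$ and $F_-$ lie in $\cH$. Fubini's theorem now applies and gives $\langle F,F\rangle=\int D\psi\,d\varphi=0$. This is a contradiction.

Since $N_{z_{01}}$ has full support and $D$ is continuous and not constant, there is $\mu$ with $D(\mu)<\int D\,dN_{z_{01}}$. As $D$ is $N_{z_{01}}$-integrable, $\int D\,dN_z$ is continuous on $\{0<s<s_{01}\}$ and tends to $D(\mu)$ as $z\to(\mu,0)$. The limit in (\ref{gain}) is therefore bounded away from zero on some closed disc in this strip. The disc has positive $H$-measure, and the lemma follows.
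\end{proof}

\section{Bounds for the marginal likelihoods}
\label{sec:marg}

\subsection{Upper bound}

Let $\mathbb P_n$ be the empirical measure. We use a standard inequality. For a separable VC-subgraph class of functions bounded by one, and any sampling law $P$, with probability at least $1-1/n$ every $g$ in the class satisfies
\begin{equation}
|\mathbb P_ng-Pg|\le C\big\{(n^{-1}Pg^2\log n)^{1/2}+n^{-1}\log n\big\}.
\label{vc}
\end{equation}
The constant depends only on the VC index. This follows from the maximal inequality for VC classes and Talagrand's inequality, applied to the subclasses $\{Pg^2\le2^{-l}\}$; see Gin\'e and Nickl (2016, Chapter 3).

For a bounded number of components, consider the families $(\lambda_G-\lambda_{G'})/(\lambda_G+\lambda_{G'})$ and $(f_z-f_{z'})/\lambda_G$. They are definable in the real exponential field, which is o-minimal (Wilkie, 1996). Definable families in an o-minimal structure are VC classes (Laskowski, 1992). So (\ref{vc}) applies to uniformly bounded subfamilies, with no compactness of the parameter space. The idea of testing with bounded functions of a likelihood ratio is taken from Baraud et al.\ (2017).

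\begin{lemma}\label{upper}
There is $K_1$, depending only on $M$ and $M_0$, such that for any non-random sets $A_n\subset\cG_M$,
\[
\int_{A_n}R_n\,d\Pi_M=O_P\left(\int_{A_n}\min\big\{1,n^{K_1}e^{-n\Delta^2/11}\big\}\,d\Pi_M\right).
\]
\end{lemma}

\begin{proof}
For $g=(\lambda_G-\lambda^*)/(\lambda_G+\lambda^*)$ we have $P_Gg-P^*g=P_Gg^2+P^*g^2=\Delta^2$. Let $E_n$ be the event that (\ref{vc}) holds with $P=P^*$ for all such $g$. If $n\Delta^2\ge11K_1\log n$ with $K_1$ large, then $E_n$ implies $\mathbb P_ng\le P_Gg-\Delta^2/2$. Bernstein's inequality then gives $P_G^n(E_n)\le e^{-n\Delta^2/11}$. Under the truth, $R_n(G)1_{E_n}$ has expectation $P_G^n(E_n)$. Apply Fubini's theorem and Markov's inequality.
\end{proof}

\subsection{Lower bound}

The following is the usual argument of Ghosal et al.\ (2000, Lemma 8.1).

\begin{lemma}\label{lower}
Let $A_n\subset\cG_M$ be non-random. Suppose that the components of the truth and of all $G\in A_n$ lie in a fixed bounded set, and that $\xi_G=\log(\lambda_G/\lambda^*)$ satisfies $|\xi_G|\le\tau_nY^r$ on $A_n$. Then
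\[
\log m_n(M)\ge\log\Pi_M(A_n)-n\sup_{A_n}P^*(-\xi_G)-O_P(\sqrt n\,\tau_n).
\]
Moreover $P^*(-\xi_G)\le C\tau_n^2$, where $C$ depends only on $r$, the bounded set and the $SDE$.
\end{lemma}

\begin{proof}
The display follows from Jensen's inequality for the prior conditioned on $A_n$, and Chebyshev's inequality. Further, $P^*(-\xi_G)=P^*(e^{\xi_G}-1-\xi_G)\le\frac12(P^*\xi_G^2+P_G\xi_G^2)$.
\end{proof}

Let $B_{nj}(t)=\{z\in\cZ:\|z-z_{nj}\|_\infty\le t\}$. By (\ref{poly}) and Lemma \ref{lower}, there are $C_0$ and a small $t_0>0$ such that, for non-random $t=t_n\le2t_0$ with $nt^2\to\infty$,
\begin{equation}
m_n(M_0)\ge c\,t^{M_0-1}e^{-C_0nt^2}\prod_{j=1}^{M_0}H(B_{nj}(t))\quad\text{whp}.
\label{evid}
\end{equation}
Take $t$ small and fixed, and use Lemma \ref{upper}. For every $M$ and $\delta>0$ this gives
\begin{equation}
\int_{\Delta>\delta}R_n\,d\Pi_M\le e^{-cn}m_n(M_0)\quad\text{whp}.
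\label{far}
\end{equation}
If $M<M_0$, some $O_j$ contains no component, so $\Delta>\delta_0$. Hence $\pi_n(M)\toP0$ for all $M<M_0$.

\subsection{The role of the prior on the weights}

Let $\bar m_n(M)=\int\max_aR_n\,dH^M$, the maximum being over the weights. It is nondecreasing in $M$. Let $\varpi_n$ be the infimum, over weight vectors $a'$, of the prior probability that $a_k\ge(1-1/n)a_k'$ for all $k$. On that event the likelihood at $a$ is at least $(1-1/n)^n$ times the likelihood at $a'$. So, for $n\ge2$,
\begin{equation}
\tfrac14\varpi_n\bar m_n(M)\le m_n(M)\le\bar m_n(M).
\label{weights}
\end{equation}
The event contains a set of volume $cn^{1-M}$ on which all $a_k\ge1/(2Mn)$. Thus $\varpi_n\ge n^{-C}$ for Dirichlet weights.

The logistic-normal density is proportional to $\prod_ka_k^{-1}\exp\{-c\sum_{k,l}\log^2(a_k/a_l)\}$. It is bounded, and it gives $\varpi_n\ge\exp(-C\log^2n)$.

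\section{Inconsistency of the posterior of the number of components}
\label{sec:incons}

\subsection{A general theorem}

We measure the steepness of the prior near the narrow components by
\[
\Theta_n(t)=\prod_{j\in\cJ}\frac{H\{(\mu-\mu_{nj})^2+s\le s_{nj}+t\}}{H(B_{nj}(2t))}.
\]

\begin{theorem}\label{general}
Suppose that $s_{01}>0$ and $\cJ\ne\emptyset$. Assume that, for large $n$ and after reducing $t_0$ if necessary,
\begin{itemize}
\item[(1)] $\Theta_n(t)\le t^{-C}$ for $0<t\le t_0$;
\item[(2)] $\Theta_n(\epsilon_n)\le\exp(-5C_0n\epsilon_n^2)$, where $\epsilon_n\to0$ and $n\epsilon_n^2/\log n\to\infty$.
\end{itemize}
Then, for each $M\ge M_0$, we have $\bar m_n(M+1)\ge\exp(cn\epsilon_n^2)\,\bar m_n(M)$ whp.
\end{theorem}

\begin{proof}
By (\ref{weights}), it suffices to prove the inequality for $m_n$ with uniformly distributed weights. Choose $K\ge1$ with $K^2/44\ge4C_0+1$. Choose $\delta<\min(\delta_0,t_0/2)$ smaller than the constant of Lemma \ref{birth}. Put
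\[
\mathcal T_n=\{G\in\cG_M:\ S>\epsilon_n,\ \Delta\le KS,\ \Delta\le\delta\}.
\]

\emph{Step 1: $\mathcal T_n$ carries almost all of $m_n(M)$.} Put
\[
\beta_n(t)=\prod_{j\in\cJ}H(B_{nj}(2t)),\qquad\Phi_n=\sup_{\epsilon_n\le t\le t_0}\beta_n(t)e^{-4C_0nt^2}.
\]
By (\ref{weights}), $m_n(M)\ge n^{-C}m_n(M_0)$. So the region $\Delta>\delta$ is negligible by (\ref{far}), and $m_n(M)\ge n^{-C}\Phi_n$ whp by (\ref{evid}).

The sets $O_j$ are disjoint, so (\ref{narrow}) gives
\[
\Pi_M(\Delta\le\delta,\ S\le t)\le C\Theta_n(t)\beta_n(t).
\]
By (2) and Lemma \ref{upper}, the region $\{\Delta\le\delta,\ S\le\epsilon_n\}$ contributes $O_P(\Phi_ne^{-C_0n\epsilon_n^2})$.

Split the rest of the complement of $\mathcal T_n$ into the sets $\{t/2<S\le t,\ KS<\Delta\le\delta\}$, with $t=2^l\epsilon_n\le t_0$ and $l\ge1$. There are $O(\log n)$ of them. On each, the integral in Lemma \ref{upper} is at most
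\[
n^C\beta_n(t)e^{-nK^2t^2/44}\le n^C\Phi_ne^{-n\epsilon_n^2}.
\]
Since $n\epsilon_n^2/\log n\to\infty$, all these contributions are $o_P(m_n(M))$.

\emph{Step 2: adding a component.} On $\mathcal T_n$ we have $\Delta\ge cS\ge c\epsilon_n$, and $\epsilon_n$ is of larger order than $(\log n/n)^{1/2}$. By Lemma \ref{birth} and (\ref{vc}), the following holds whp for all $G\in\mathcal T_n$ at once. There are an index $k$ with $a_k\ge c$, and a set of $z$ of $H$-measure at least $c$, for which $|g_z|\le C$ and $\mathbb P_ng_z\ge c\epsilon_n$.

For such $k$ and $z$, put $G'=G+t(N_z-N_{z_k})\in\cG_{M+1}$. If $\gamma>0$ is small and $\gamma\epsilon_n\le t\le2\gamma\epsilon_n$, then
\[
\log\frac{R_n(G')}{R_n(G)}=n\,\mathbb P_n\log(1+tg_z)\ge nt(c\epsilon_n-C^2t)\ge c'n\epsilon_n^2 .
\]
For each $k$, the map $(a,t)\mapsto(a_1,\ldots,a_k-t,\ldots,a_M,t)$ is injective and has constant Jacobian. Integrating over $t$, $z$ and $G$, and summing over $k$, we obtain
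\[
m_n(M+1)\ge c\,\epsilon_ne^{c'n\epsilon_n^2}\int_{\mathcal T_n}R_n\,d\Pi_M .
\]
Step 1 completes the proof.
\end{proof}

\subsection{Verification of the conditions for the conjugate prior}

Assume (P1). Let $\mu'$ lie in a bounded set and let $r>0$ be small. We first show that
\begin{equation}
p(\mu,s)\le Cp(\mu',r)\quad\text{whenever }(\mu-\mu')^2+s\le r .
\label{nig1}
\end{equation}
Put $q=1/s-1/r$. Then $q\ge(\mu-\mu')^2/r^2$ and $\log(r/s)\le rq$. Therefore
\[
\log\frac{p(\mu,s)}{p(\mu',r)}=\upsilon\log\frac rs-B(\mu)q-\frac{B(\mu)-B(\mu')}{r}\le-\frac{B_0q}2+C\sqrt q\le C .
\]
For bounded means and small $s$ we also have
\begin{equation}
\Big|\log\frac{p(\mu,s)}{p(\mu',s)}\Big|\le\frac{C|\mu-\mu'|}{s},\qquad\frac c{s^2}\le\partial_s\log p(\mu',s)\le\frac C{s^2}.
\label{nig2}
\end{equation}

By (\ref{nig1}), the $j$-th numerator of $\Theta_n(t)$ is at most $Cp(\mu_{nj},s_{nj}+t)$. By (\ref{nig2}), the $j$-th denominator is at least $ct^2p(\mu_{nj},s_{nj}+3t/2)$. Hence, for small $t$ and large $n$,
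\[
\Theta_n(t)\le t^{-C}\exp\{-ct/(\omega_n^2+t)^2\}.
\]
This gives (1).

For (2), put $u_n=\max(\omega_n^2,n^{-1/3})$ and $\epsilon_n=\gamma/(nu_n^2)$, with $0<\gamma\le1$. Then $\epsilon_n\le u_n$, so $\epsilon_n/(\omega_n^2+\epsilon_n)^2\ge n\epsilon_n^2/(4\gamma)$. Also $n\epsilon_n^2=\gamma^2/(nu_n^4)$. So (2) holds for small $\gamma$, provided that $n\omega_n^8\log n\to0$. Using (\ref{weights}) to return from $\bar m_n$ to $m_n$, we have proved the following.

\begin{theorem}\label{conj}
Assume (H1)--(H3) and (P1), and suppose that some $s_{0j}$ is positive. Suppose that either the weights are Dirichlet and $n\omega_n^8\log n\to0$, or they are logistic-normal and $n\omega_n^8\log^2n\to0$. Then, for every $M\ge M_0$,
\[
\log\frac{m_n(M+1)}{m_n(M)}\ge c\min\Big\{n^{1/3},\frac1{n\omega_n^8}\Big\}\quad\text{whp},
\]
with $1/0=\infty$. Consequently
\begin{equation}
\pi_n(\Mx)\toP1\ \text{ if }\Mx<\infty,\qquad\pi_n(M)\toP0\ \text{ for every $M$ if }\Mx=\infty .
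\label{ceiling}
\end{equation}
\end{theorem}

\begin{remark}
The surplus components are not empty. With Dirichlet weights and given $M$, the posterior probability that a specified component receives no individual is $E(1-a_M)^n\,m_n(M-1)/m_n(M)$, where $E$ is the prior expectation. So if $M_0<\Mx<\infty$ in Theorem \ref{conj}, the number of occupied clusters also concentrates on $\Mx$.
\end{remark}

\subsection{Verification of the conditions for independent priors}

Assume (P2) and a fixed truth. Each factor of $\Theta_n(t)$ is at most $C\nu(t)/\{t\,\nu(2t)\}$, which gives (1). If $\kappa=\infty$, this bound is eventually smaller than any given power of $t$. So (2) holds with $n\epsilon_n^2=k_n\log n$, if $k_n\to\infty$ slowly enough. We obtain the next theorem.

\begin{theorem}\label{steep}
Assume (H1), (H2), Dirichlet weights and (P2) with $\kappa=\infty$. Then (\ref{ceiling}) holds at every fixed truth that has both a component of zero variance and a component of positive variance.
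\end{theorem}

\section{Consistency of the posterior of the number of components}
\label{sec:cons}

In this section the weights may be of either type. We consider two cases:
\begin{itemize}
\item[(A)] (P1) holds and $n\omega_n^8\log n\to\infty$;
\item[(B)] (P2) holds with $\kappa=0$, and the truth is fixed.
\end{itemize}

\subsection{Prior mass of overfitted mixtures near the truth}

For $j\notin\cJ$ put $q_{nj}(t)=t^2$. For $j\in\cJ$ put $q_{nj}(t)=t^2p(z_{nj})\exp(Ct/s_{nj}^2)$ in case (A), and $q_{nj}(t)=t\,\nu(Ct)$ in case (B), with $C$ sufficiently large.

\begin{lemma}\label{mass}
For $M>M_0$ there are $\eta,t_1>0$ such that, for large $n$ and $0<t\le t_1$,
\[
\Pi_M(\Delta\le t)\le Ct^{M_0-1+\eta}\prod_{j=1}^{M_0}q_{nj}(t).
\]
\end{lemma}

\begin{proof}
A bounded density is dominated by a multiple of the uniform one, so we may assume Dirichlet weights. Put $\eta=\min(\alpha,1)/3$. There are finitely many ways to assign the indices $k$ to the sets $O_j$ and to the outside. Fix one. We may assume that each $O_j$ receives at least one index.

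The vector of group totals and the vectors of proportions within the groups are independent and Dirichlet. By Lemma \ref{local}(i), the total of group $j$ is within $Ct$ of $a_{nj}$, and $a_\infty\le Ct$. This has probability at most $Ct^{M_0-1}$, with an extra factor $t^\alpha$ if some index is outside.

Consider group $j$, with proportions $\rho_k$ and displacements $(x_k,y_k)=z_k-z_{nj}$. Replace $y_k$ by $v_k=x_k^2+y_k$, which preserves Lebesgue measure. Lemma \ref{local}(i) gives
\begin{equation}
\Big|\sum\rho_kx_k\Big|+\Big|\sum\rho_kv_k\Big|+\Big|\sum\rho_k(3x_kv_k-2x_k^3)\Big|\le Ct .
\label{three}
\end{equation}
Label the group so that $\rho_1\ge1/M$. Given the other variables, $(x_1,v_1)$ lies within $Ct$ of $(x^\circ,v^\circ)=-\sum_{k\ge2}\rho_k(x_k,v_k)/\rho_1$. This is a set of area $Ct^2$.

Suppose the group has a second member. Substituting $(x^\circ,v^\circ)$ in the last sum gives an affine function of $v_2$, with slope $3\rho_2(x_2-x^\circ)$, whose value must be $O(t)$. There are three possibilities.
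\begin{itemize}
\item $\rho_2\le t^{1/3}$. This has probability $O(t^{\alpha/3})$.
\item $|x_2-x^\circ|\le t^{1/3}$. This confines $x_2$ to an interval of length $2t^{1/3}$.
\item Neither holds. Then $v_2$ is confined to an interval of length $Ct^{1/3}$.
\end{itemize}
So, with Lebesgue measure on $O_j$ for the components, (\ref{three}) has measure $O(t^2)$. It has measure $O(t^{2+\eta})$ if the group has more than one member.

For $j\notin\cJ$, the prior density is bounded on $O_j$. For $j\in\cJ$ in case (A) it is also bounded, and one member satisfies (\ref{narrow}). By (\ref{nig1}) and (\ref{nig2}), the density of that member is at most $Cp(z_{nj})\exp(Ct/s_{nj}^2)$.

For $j\in\cJ$ in case (B) we argue directly. Here $y_k=s_k\ge0$. So (\ref{three}) forces $s_1\le Ct$ and confines $x_1$ to an interval of length $Ct$. A second member must satisfy $\rho_2x_2^2\le Ct$, which has probability $O(t^\eta)$.

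In every case group $j$ contributes at most $Cq_{nj}(t)$, with an extra factor $t^\eta$ if it has more than one member. Since $M>M_0$, at least one extra factor occurs.
\end{proof}

\subsection{Verification of posterior consistency}

Let $\tau_n=(\gamma\log n/n)^{1/2}$, with $\gamma=\eta/(8C_0)$. We claim that, for every $\varepsilon>0$, all large $n$ and all $l\ge0$,
\begin{equation}
q_{nj}(2^l\tau_n)\le n^{\varepsilon2^l}H(B_{nj}(\tau_n)).
\label{flat}
\end{equation}
This is clear for $j\notin\cJ$. In case (A) we have $\tau_n\le\omega_n^2$ and $\tau_n/\omega_n^4=o(\log n)$. Also (\ref{nig2}) gives $H(B_{nj}(\tau_n))\ge c\tau_n^2p(z_{nj})$, and (\ref{flat}) follows. In case (B) we have $H(B_{nj}(\tau_n))\ge c\tau_n\nu(\tau_n)$. The condition $\kappa=0$ gives $\sup_{t\ge\tau_n}\nu(2t)/\nu(t)=n^{o(1)}$, and (\ref{flat}) follows again.

Fix $M>M_0$. By (\ref{far}) we may discard the region $\Delta>t_1/2$. Split the rest into $\{\Delta\le\tau_n\}$ and the shells $\{2^{l-1}\tau_n<\Delta\le2^l\tau_n\}$. Apply Lemmas \ref{upper} and \ref{mass}, and divide by (\ref{evid}) with $t=\tau_n$. Enlarging $K_1$ if necessary, we get
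\[
\frac{m_n(M)}{m_n(M_0)}=O_P\Big(n^{\eta/8}\tau_n^\eta\sum_{l\ge0}2^{lM_0}n^{M_0\varepsilon2^l}\min\big\{1,n^{K_1-\gamma4^l/44}\big\}\Big).
\]
Choose $l_0$ such that $\gamma4^l/44-K_1\ge2^{l+1}$ for $l>l_0$. Then choose $\varepsilon$ with $M_0\varepsilon2^{l_0}\le\eta/8$. The sum is $O(n^{\eta/8})$, so the ratio is $O_P(n^{-\eta/5})$. This proves the following.

\begin{theorem}\label{cons}
Assume (H1)--(H3), Dirichlet or logistic-normal weights, and either (A) or (B). Then $m_n(M)/m_n(M_0)=O_P(n^{-c})$ for each $M\ne M_0$. If $\Mx<\infty$, then $\pi_n(M_0)\toP1$.
\end{theorem}

Case (A) includes every fixed truth whose variances are all positive. For Dirichlet weights, Theorems \ref{conj} and \ref{cons} together locate the transition at $\omega_n\asymp(n\log n)^{-1/8}$.

\section{A necessary and sufficient condition on the variance prior}
\label{sec:iff}

It remains to treat (P2) with $0<\kappa<\infty$. Now the gain and the cost of a new component are both powers of $n$. We show that the gain wins at the fixed truth
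\begin{equation}
G_0=\tfrac12N_{(0,0)}+\tfrac12N_{(0,w)}
\label{truth}
\end{equation}
when $w\in(0,1]$ is small. Write $f(s)=f_{(0,s)}$. The constants $c_1,c_2,C_2,C_3$ below do not depend on $w$, and neither does $K_1$.

\subsection{Upper bound for two components}

We claim that, for small $w$, every $G\in\cG_2$ with sufficiently small $\Delta$ satisfies
\begin{equation}
\Delta\ge c_1w^2s,
\label{two}
\end{equation}
where $s$ is the variance of its component near $(0,0)$.

Suppose that (\ref{two}) fails along a sequence with $\Delta\to0$. By Lemma \ref{local}(i), all parameters are within $O(\Delta)=O(s)$ of the truth. Along a subsequence, $(\lambda_G-\lambda_0)/s$ converges pointwise to $F=\Lambda f+\Lambda'\partial_\mu f$. Here the functionals act on the variance argument and have the form
\[
\Lambda g=\tfrac12g'(0)+d_1\{g(w)-g(0)\}+d_2g'(w),\qquad\Lambda'g=d_3g(0)+d_4g(w).
\]
By Fatou's lemma, $\|F\|_1\le\sqrt2c_1w^2$.

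Express $\Lambda$ through the divided differences $g[0]$, $g[0,0]$, $g[0,0,w]$, $g[0,0,w,w]$, and $\Lambda'$ through $g[0]$, $g[0,w]$. For $g(s)=s(s-w)^2$ we have $\Lambda g=w^2/2$, and the four differences are $0,w^2,-w,1$. So one of the coefficients has modulus at least $w^2/6$.

As $w\to0$, the six divided differences in $F$ converge pointwise to nonzero multiples of $\partial_\mu^rf_{(0,0)}$, with $r=0,2,4,6,1,3$. By Lemma \ref{indep} and Fatou's lemma, for small $w$ the $L^1$ norm of any combination of them is at least a fixed multiple of its largest coefficient. Thus $\|F\|_1\ge c_2w^2$. Taking $c_1=c_2/2$ gives a contradiction and proves (\ref{two}).

Put $\theta=c_1^2w^4/22$, and let $t_n$ attain $\Psi_n=\max_{t>0}\nu(t)e^{-\theta nt^2}$. Integration by parts gives $\int e^{-2\theta ns^2}d\nu(s)\le2\Psi_n$. So (\ref{two}), Lemma \ref{upper} and (\ref{far}) yield
\begin{equation}
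m_n(2)=O_P(n^{K_1}\Psi_n).
\label{m2}
\end{equation}

Since $\kappa<\infty$, we have $-\log\nu(t)=O(\log^2t)$. Hence $\Psi_n\ge e^{-C\log^2n}$, and $t_n\le n^{-1/3}$ for large $n$. Maximality gives $e^{3\theta nt_n^2}\ge\nu(2t_n)/\nu(t_n)$. Since $\kappa>0$, it follows that $nt_n^2\to\infty$.

\subsection{Lower bound for three components}

For small $x$, put $s=2x^4/(3w)$ and
\[
G_x=\Big(\frac12+\frac{3s}{2w}\Big)N_{(0,s)}+\Big(\frac14-\frac{3s}{4w}\Big)\big\{N_{(x,\,w+2s-x^2)}+N_{(-x,\,w+2s-x^2)}\big\}.
\]
We have $\cosh(xu)e^{-x^2u^2/2}=1-x^4u^4/12+O(x^6)$. With the heat equation this gives, pointwise,
\[
\lambda_{G_x}-\lambda_0=\frac s2\Big[f'(0)-\frac3w\{f(w)-f(0)\}+2f'(w)-\frac w2f''(w)\Big]+O(x^6).
\]
The bracket vanishes when $f$ is replaced by a cubic polynomial. Its modulus is therefore at most an absolute constant times $w^3\sup_{[0,w]}|f^{(4)}|$. Since $f\le Y^{1/2}f(w)\le2Y^{1/2}\lambda_0$ on $[0,w]$, it is at most $C_2w^3Y^r\lambda_0$.

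Now expand $\log(\lambda_{G_x}/\lambda_0)$ to fourth order in $x$, and bound the fifth derivative by (\ref{poly}). For an absolute $r$ this gives
\[
|\log(\lambda_{G_x}/\lambda_0)|\le(C_2w^3s+Cs^{5/4})Y^r .
\]

Let $A\subset\cG_3$ consist of the mixtures whose first variance is some $s\in(0,t]$, and whose other seven free parameters are within $t^2$ of those of $G_x$, where $x=(3ws/2)^{1/4}$. Then $\Pi_3(A)\ge ct^{14}\nu(t)$. For small $t$ we have $|\xi_G|\le2C_2w^3tY^r$ on $A$. If $t\to0$ and $nt^2\to\infty$, Lemma \ref{lower} gives
\[
m_n(3)\ge ct^{14}\nu(t)\exp(-C_3w^6nt^2)\quad\text{whp}.
\]

Choose an integer $l$ with $l\kappa/4\ge K_1+8$. Then choose $w$ so small that $4^lC_3w^6\le\theta$, and take $t=2^lt_n$. Since $t_n\le n^{-1/3}$, each of the $l$ doublings multiplies $\nu$ by at least $n^{\kappa/4}$ for large $n$. Hence $m_n(3)\ge cn^{K_1+1}\Psi_n$ whp. By (\ref{m2}), $m_n(2)/m_n(3)\toP0$.

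Together with Theorems \ref{steep} and \ref{cons}, this proves the following.

\begin{theorem}\label{iff}
Assume (H1), (H2), (P2), Dirichlet weights and $3\le\Mx<\infty$. Then $\pi_n(M_0)\toP1$ at every fixed normal mixture with $M_0\le\Mx$ distinct components, zero variances allowed, if and only if $\kappa=0$. If $\kappa>0$, then $\pi_n(2)\toP0$ at the two-component truth (\ref{truth}), for every sufficiently small $w>0$.
\end{theorem}

\section{Multidimensional linear random effects}
\label{sec:ou}

Consider the Ornstein--Uhlenbeck system
\begin{equation}
dX_i(t)=\{\phi_{i1}+\phi_{i2}X_i(t)\}\,dt+dW_i(t),\qquad X_i(0)=x_0 .
\label{vas}
\end{equation}
Model $(\phi_{i1},\phi_{i2})$ by a mixture of bivariate normal laws, whose parameters $\vartheta=(\mu,\Omega)$ are $iid$ normal-inverse-Wishart. This is the drift and the type of prior used for stock prices by Maitra and Bhattacharya (2016). Let the truth be the single normal law $\vartheta_0$ given by
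\begin{equation}
\phi_{i1}\sim N(m,w),\quad w>0,\qquad\phi_{i2}\equiv\beta .
\label{single}
\end{equation}

Now $U$ is a vector and $V$ is a positive definite matrix. With $Z=U-V\mu$, the density of a component is
\[
f_\vartheta=\det(I+\Omega V)^{-1/2}L_\mu\exp\{\tfrac12Z^T(I+\Omega V)^{-1}\Omega Z\}.
\]
The moment bound (H2) holds. So does (\ref{poly}), because $\det(I+\Omega V)\ge1$. Lemmas \ref{upper} and \ref{lower} therefore apply with the same proofs.

The prior density is proportional to a power of $\det\Omega$ times $\exp\{-\frac12\operatorname{tr}(\Omega^{-1}A(\mu))\}$, where $A(\mu)$ is continuous and positive definite. So there is $B>0$ such that
\begin{equation}
-\log p(\vartheta)=\frac{B+o(1)}{\Omega_{22}-\Omega_{12}^2/\Omega_{11}}\qquad\text{as }\vartheta\to\vartheta_0 .
\label{niw}
\end{equation}

\subsection{Verification of identifiability and nonsingular information}

Put $y=X(T)$, $J_1=\int_0^TX\,dt$ and $J_2=\int_0^TX^2dt$. Then
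\[
\log L_\varphi=\varphi_1(y-x_0)+\tfrac12\varphi_2(y^2-x_0^2-T)-\tfrac12\varphi_1^2T-\varphi_1\varphi_2J_1-\tfrac12\varphi_2^2J_2 .
\]
Wiener measure has full support. So an almost sure identity between continuous functions of $(y,J_1,J_2)$ holds on the open set $\{J_2>J_1^2/T\}$.

Suppose that $f_\vartheta=f_{\vartheta_0}$. Applying $(2\partial_{J_2}+\beta^2)^2$ gives $\int(\varphi_2^2-\beta^2)^2L_\varphi\,dN_\vartheta=0$. So under $\vartheta$, the coefficient $\varphi_2$ is one of the constants $\pm\beta$.

Suppose that it is $-\beta\ne0$. The operator $\beta\partial_y+\partial_{J_1}-\beta^2y$ multiplies $L_\varphi$ by $(\beta-\varphi_2)(\varphi_1-\beta y)$. Applying it shows that the conditional mean of $\varphi_1$ given the path is $\beta y$. But this conditional mean is $\{\mu_1+\Omega_{11}(y-x_0+\beta J_1)\}/(1+\Omega_{11}T)$, which is a different function of $(y,J_1)$. So $\varphi_2\equiv\beta$, and Lemma \ref{indep} gives $\vartheta=\vartheta_0$.

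At $\vartheta_0$, the scores for $\mu_1$ and $\mu_2$ are
\[
S_1=\frac{y-x_0-mT-\beta J_1}{1+wT},\qquad S_2=\frac{y^2-x_0^2-T}2-mJ_1-\beta J_2-wJ_1S_1 .
\]
By the heat equation, the scores for $\Omega_{11}$, $\Omega_{12}$ and $\Omega_{22}$ are
\[
\frac12\Big(S_1^2-\frac T{1+wT}\Big),\qquad S_1S_2-\frac{J_1}{1+wT},\qquad\frac12\Big(S_2^2-J_2+\frac{wJ_1^2}{1+wT}\Big).
\]
Give $y$ and $J_1$ degree one, and $J_2$ degree two. The five scores then have degrees $1,2,2,3,4$. The leading form of $S_2$ contains $J_2$ if $\beta\ne0$, and contains $yJ_1$ if $\beta=0$. So it is not proportional to the leading form of $S_1^2$. Hence the scores are linearly independent, and the information matrix $\mathcal I$ is nonsingular.

Let $\varrho$ be the residual of the last score after projection on the other four in $L^2(P^*)$. Put $I_1=P^*\varrho^2>0$.

\subsection{Upper bound for one component}

We have $f_\vartheta\to0$ pointwise as $|\vartheta|\to\infty$. Together with the previous subsection and Fatou's lemma, this gives $\Delta\ge c\min(1,|\vartheta-\vartheta_0|)$. By Lemma \ref{upper}, the region $|\vartheta-\vartheta_0|>Kn^{-1/3}$ contributes $O_P(n^C\exp(-cK^2n^{1/3}))$ to $m_n(1)$, where $c$ is free of $K$.

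On the remaining region, Taylor's formula and (\ref{poly}) give, uniformly,
\[
\log R_n=-\tfrac n2(\vartheta-\vartheta_0)^T\mathcal I(\vartheta-\vartheta_0)+O_P(n^{1/6})\le-\tfrac n2I_1\Omega_{22}^2+O_P(n^{1/6}).
\]
Now $\min_{t>0}(nIt^2/2+B/t)=\frac32(B^2In)^{1/3}$. Using (\ref{niw}) and taking $K$ large, we obtain
\begin{equation}
\log m_n(1)\le-\tfrac32(B^2I_1n)^{1/3}+o_P(n^{1/3}).
\label{one}
\end{equation}

\subsection{Lower bound for two components}

Let $Z_4=\partial_{\mu_1}^4f_\vartheta/f_\vartheta$ at $\vartheta_0$. The key fact is that $P^*(\varrho Z_4)>0$.

To see this, note that under $Q_{(\varphi_1,\beta)}$ the path is $\varphi_1\int_0^te^{\beta u}du$ plus a Gaussian process free of $\varphi_1$. Each score is then a polynomial in $\varphi_1$, of degree at most that given above. The coefficient of $\varphi_1^2$ in $S_2$ is
\[
\ell=\frac1{1+wT}\int_0^T\!\!\int_0^te^{\beta u}\,du\,dt>0 .
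\]
So $\int\varrho\,dQ_{(\varphi_1,\beta)}$ is a quartic polynomial in $\varphi_1$ with leading coefficient $\ell^2/2$. Integrating against $N(\mu_1,w)$ and differentiating four times in $\mu_1$ gives $P^*(\varrho Z_4)=12\ell^2$.

Choose $\gamma>0$ so small that $0<I_2:=P^*(\varrho-\gamma Z_4)^2<I_1$. Choose weights $p_1,p_2>0$ with sum one, and with $p_2$ so small that $\Gamma=\sqrt{p_1}+\sqrt{p_2}$ satisfies $\Gamma^4I_2<I_1$. Put $\xi_1=p_2$ and $\xi_2=-p_1$. For small $x$ put
\[
x_k=\xi_kx,\qquad y_k=\{\xi_k(p_1-p_2)/3-p_1p_2\}x^2,\qquad t=\frac{p_1p_2(1-p_1p_2)}{36\gamma}\,x^4 .
\]
The two-point law of the $\xi_k$ has first four cumulants $0$, $p_1p_2$, $p_1p_2(p_2-p_1)$ and $p_1p_2(1-6p_1p_2)$. Substituting these gives
\begin{equation}
\sum_{k=1}^2p_k\exp(x_ku+y_ku^2/2)=1-\gamma tu^4+O(x^5).
\label{split}
\end{equation}

Let $h\in\R^5$ be the direction whose score is $\varrho$. Its $\Omega_{22}$-coordinate is one. Define component $k$ by starting from $\vartheta_0+th$, adding $x_k$ to $\mu_1$ and $y_k$ to $\Omega_{11}$, and replacing $\Omega_{22}=t$ by $t/(\Gamma\sqrt{p_k})$. The weighted mean of the two values of $\Omega_{22}$ is still $t$. Both covariance matrices are positive definite for small $x\ne0$.

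By (\ref{split}), the heat equation and (\ref{poly}), the mixture $G$ with weights $p_1,p_2$ satisfies
\[
\xi_G=t(\varrho-\gamma Z_4)+O(t^{5/4})Y^r .
\]
The same holds for every mixture whose parameters are within $t^2$ of these. On this set, $P^*(-\xi_G)=P^*(e^{\xi_G}-1-\xi_G)=\frac12I_2t^2+o(t^2)$. By (\ref{niw}), the set has prior mass $\exp\{-(B\Gamma^2+o(1))/t\}$. Lemma \ref{lower}, with $t=\{B\Gamma^2/(nI_2)\}^{1/3}$, gives
\[
\log m_n(2)\ge-\tfrac32(B^2\Gamma^4I_2n)^{1/3}+o_P(n^{1/3}).
\]
Comparison with (\ref{one}) proves our last theorem.

\begin{theorem}\label{ou}
Let the data follow (\ref{vas}) and (\ref{single}), with any $x_0,m,\beta\in\R$ and $w,T>0$. Use any proper normal-inverse-Wishart prior for the components, Dirichlet or logistic-normal weights, and $2\le\Mx\le\infty$. Then there is $c>0$ such that $\pi_n(1)\le\exp(-cn^{1/3})$ whp.
\end{theorem}

This mechanism relies on the dynamics. If $V$ were non-random, as in a linear mixed model, $\varrho$ would be quadratic in a Gaussian vector and $Z_4$ would be a Hermite polynomial of degree four. The two would then be orthogonal.

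\section{Summary and discussion}
\label{sec:end}

For normal mixtures of random effects, the behavior of the variance prior near zero decides whether the number of components is learned. Under the conjugate prior, one sufficiently homogeneous sub-population next to a heterogeneous one sends the posterior to the largest permitted value. The failure can be avoided by making means and variances independent, and using a variance prior with $\kappa=0$, such as a half-Cauchy prior on the standard deviation.

Our results concern $iid$ continuously observed paths and fixed hyperparameters, and the statements of posterior consistency require $\Mx<\infty$. For the conjugate prior we have not treated the critical window $\omega_n\asymp(n\log n)^{-1/8}$. Below that window, we have not treated truths whose limiting variances are all zero. Theorem \ref{ou} shows that $M=1$ is rejected, but it does not identify where the posterior goes.

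\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. \emph{Proc. 51st FOCS}.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{Proc. 38th ICML}. arXiv:2007.04470.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. \emph{Ann. Statist.} 36.

Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. \emph{Scand. J. Statist.} 40.

Delattre, M., Genon-Catalot, V. and Samson, A. (2016). Mixtures of stochastic differential equations with random effects: application to data clustering. \emph{J. Statist. Plann. Inference} 173.

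Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. \emph{Bayesian Anal.} 1.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.} 44.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Stat. Soc. B} 72.

Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45.

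Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11.

Maitra, T. and Bhattacharya, S. (2016). On classical and Bayesian asymptotics in stochastic differential equations with random effects having mixture normal distributions. arXiv:1605.03333.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Depend. Model.} 11. arXiv:2205.03384.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15.

Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.

\endgroup
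\end{document}
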